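# On The Sample Complexity Of Bi-Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many entries of a binary matrix must be read to estimate the cost of its best $k\times k$ monochromatic bi-clustering within a small additive error $\epsilon$. Such a bi-clustering has $k^2$ blocks, yet for fixed $\epsilon$ and large $k$ most of them need never be inspected. When all queries are chosen in advance, the answer is $k^{2-\Theta(\epsilon)}$, up to a factor polynomial in $1/\epsilon$. Our algorithm also finds a near-optimal bi-clustering, using $O(\epsilon^{-2}\log k)$ further queries per row and column. Its running time is exponential in $k\log k$. For adaptive queries we prove a lower bound of $k^{2-O(\sqrt{\epsilon\log(1/\epsilon)})}$, so no fixed exponent below 2 works for all accuracies. Hartigan's variance cost behaves differently. Its non-adaptive query complexity is $k^{3/2}$, up to logarithmic factors, for every sufficiently small fixed $\epsilon$.

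# Chapter 1. Introduction

## 1.1 Background

A bi-clustering partitions the rows and the columns of a matrix, and is judged by the homogeneity of the resulting blocks. Hartigan [11] measured homogeneity by the variance inside the blocks. For categorical data, Wulff [18] introduced the *monochromatic cost*, the fraction of entries that disagree with the majority of their block.

The running time of this problem has received considerable attention. Hardness results and additive approximation schemes appear in [18, 19]. Feige [6] proved NP-hardness for the related hypercube 2-segmentation problem. Fomin, Golovach, Lokshtanov, Panolan and Saurabh [7] gave a linear time $(1+\epsilon)$-approximation for a fixed number of clusters.

Less is known about the amount of data that is needed. The thesis [18] closes by proposing the study of sample-based bi-clustering. A counting argument shows that $O((k^2+(m+n)\log k)/\epsilon^2)$ random entries of an $m\times n$ matrix suffice. Seldin and Tishby [15] give refined bounds of this form. Sampling rows and columns, as in the work of Goldreich, Goldwasser and Ron [9], removes the dependence on $m$ and $n$ when only the optimal cost is wanted.

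The term $k^2$ remains in these approaches. It pays for the *label matrix*, the table of majority values of the blocks. Gao, Lu, Ma and Zhou [8] show that such a term is unavoidable when the goal is to reconstruct a block matrix. We ask whether it is also unavoidable when the goal is only to find the clusters, or their cost.

## 1.2 Sample-Based Bi-clustering

Let $M\in\{-1,+1\}^{m\times n}$. A $k\times k$ bi-clustering $(P,Q)$ partitions the rows and the columns into $k$ clusters each, some of which may be empty. For a block $B$, let $w_B=|B|/mn$ and let $\mu_B$ be the mean of its entries. The monochromatic cost, and the variance cost of the corresponding $0/1$ matrix, are respectively

$$\sum_B w_B\,\frac{1-|\mu_B|}{2}\qquad\text{and}\qquad \sum_B w_B\,\frac{1-\mu_B^2}{4}.$$

**Definition 1.2.1.** *The **estimation** task is to output the minimum cost within additive error $\epsilon$. The **search** task is to output a bi-clustering whose cost is within $\epsilon$ of the minimum. An algorithm accesses $M$ by querying entries, and must succeed with probability at least $2/3$ on every matrix of every size. It is **non-adaptive** if it chooses all its queries before seeing any answer.*

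### 1.2.1 Motivation

The applications behind [18] are networks of interactions between genes or between drugs. In these networks each entry is an experiment, and experiments are often run in a single batch. The objects of interest are the functional classes, and the extent to which the network is monochromatic.

With far fewer than $k^2$ random entries, a typical block of a balanced bi-clustering contains at most one observation. Such a bi-clustering looks almost perfectly monochromatic on the sample, whatever the matrix is. To go below $k^2$, one must replace the empirical cost by something else.

### 1.2.2 Property Estimation Relation

A similar obstacle arises in estimating a non-smooth function of many unknown parameters. There, polynomial approximation gives estimators, and priors with matching moments give lower bounds. This method is due to Lepski, Nemirovski and Spokoiny [13]. Cai and Low [5] developed it for the absolute value, and [14, 16, 17] apply such ideas to properties of distributions. Kong and Valiant [12] showed that the error of the best linear model can sometimes be estimated from too few samples to learn that model.

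We borrow both tools. The additional difficulty is that our parameters, the block means, depend on an optimal partition that is itself unknown.

### 1.2.3 The Contribution of This Research

**Theorem 1.2.2.** *There are absolute constants $c,C,\epsilon_0,k_0>0$ such that the following hold for the estimation task whenever $k\ge k_0$ and $0<\epsilon\le\epsilon_0$.*

1. *For the monochromatic cost, $\epsilon^{-C}k^{2-c\epsilon}$ non-adaptive queries suffice, and $c\,k^{2-C\epsilon}$ non-adaptive queries are necessary.*
2. *For the monochromatic cost, $c\,k^{2-C\sqrt{\epsilon\ln(1/\epsilon)}}$ queries are necessary even for adaptive algorithms.*
3. *For the variance cost, $\epsilon^{-C}k^{3/2}\ln^2k$ non-adaptive queries suffice, and $c\,k^{3/2}$ non-adaptive queries are necessary.*

*The lower bounds also hold for search. The upper bounds hold for search after adding $O((m+n)\epsilon^{-2}\ln k)$ non-adaptive queries.*

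We know of no earlier $o(k^2)$ upper bound for either cost on arbitrary matrices. For adaptive algorithms our bounds do not match: the saving in the exponent of the monochromatic cost lies between order $\epsilon$ and order $\sqrt{\epsilon\ln(1/\epsilon)}$.

Section 1.3 collects the tools. Chapter 2 proves the lower bounds and Chapter 3 presents the algorithm. Chapter 4 treats uniformly random samples, and Chapter 5 lists open problems.

## 1.3 Preliminaries

Throughout, $c$ and $C$ denote sufficiently small and sufficiently large absolute constants. We use the concentration inequalities of Hoeffding, Bernstein and McDiarmid in their standard forms.

**Definition 1.3.1.** *Let $\phi:[-1,1]\to[0,1]$ be convex and 1-Lipschitz. The **score** of a bi-clustering is*

$$S(M;P,Q)=\sum_B w_B\,\phi(\mu_B).$$

*Its maximum is denoted by $\mathrm{OPT}(M)$. We write $E_D(\phi)$ for the least uniform error on $[-1,1]$ in approximating $\phi$ by a polynomial of degree at most $D$.*

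Our two costs equal $\phi(1)-S$, for $\phi(\mu)=|\mu|/2$ and $\phi(\mu)=\mu^2/4$. We therefore work with scores. The definition also applies to matrices with entries in $[-1,1]$.

**Claim 1.3.2** ([2], see also [5, 13]). *For $D\ge1$ we have $E_D(|x|)=\Theta(1/D)$. For every $D\ge2$ there are symmetric probability measures $\rho_+,\rho_-$ on $[-1,1]$ that have the same moments of every order below $D$ and satisfy*

$$\gamma:=\int|x|\,d\rho_+-\int|x|\,d\rho_-=2E_{D-1}(|x|)=\Theta(1/D).$$

**Claim 1.3.3.** *Let $g(s)$ be the expected absolute value of a sum of $s$ independent fair signs.*

1. *$g(3)=3/2$, and $g(s)\le0.84+0.21s$ for all $s\ne3$.*
2. *$g(s)\le\sqrt{2(s+1)/\pi}$. For even $s>0$ the two sides differ by at most $1/\sqrt s$.*

*Proof.* The values $g(0),\dots,g(5)$ are $0,1,1,3/2,3/2,15/8$. The increment $g(s+1)-g(s)$ is the probability that the sum of $s$ signs is zero. It vanishes for odd $s$ and is at most $5/16$ for $s\ge6$. This gives part 1.

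For even $s>0$ we have $g(s)=s\binom{s}{s/2}2^{-s}$. By Wallis' inequalities, this lies between $s\sqrt{2/(\pi(s+1))}$ and $\sqrt{2s/\pi}$. Part 2 follows, using monotonicity for odd $s$. ∎

**Claim 1.3.4.** *For every large even $v$ there is a simple triangle-free cubic graph $H$ on $v$ vertices with independence number at most $6v/13$ and with $\sum_Z4^{-|Z|}\le C_0$. The sum is over the cycles $Z$ of $H$, and $C_0$ is an absolute constant.*

*Proof.* Draw $H$ from the configuration model. The probability that it has no cycle of length at most 3 tends to a positive constant [3]. The probability that its independence number exceeds $6v/13$ tends to zero [4]. The expected number of cycles of length $j$ is

$$\frac1{2j}\prod_{i=0}^{j-1}\frac{6(v-i)}{3v-1-2i}\le2^j.$$

Thus $\sum_Z4^{-|Z|}$ has expectation at most 1, and Markov's inequality completes the proof. ∎

# Chapter 2. Hardness Results

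We first treat non-adaptive algorithms. The columns of our matrix are the edges of a hidden cubic graph, and the best column clusters are its *stars*, the triples of edges meeting at a vertex. The edges can be partitioned into stars exactly when the graph is bipartite.

Discovering a star requires about $k^{1-1/D}$ queries in its columns, and deciding bipartiteness requires discovering a constant fraction of the stars. The lower bound is the product of these two quantities.

Stars in triangle-free graphs were used to prove the hardness of $k$-means in [1]. Hiding bipartiteness from an observer who sees no cycle is an idea from [10].

## 2.1 Construction of $M(G)$

Let $G$ be a triangle-free cubic graph on $2k$ vertices. The random matrix $M(G)$ has $n=3k$ columns, identified with the edges of $G$ by a uniformly random bijection. It has $m=k^2$ rows, divided uniformly at random into $k$ *types* of $k$ rows each.

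For each type independently, we generate a vector of means $\theta\in[-1,1]^{E(G)}$ and then the rows of that type.

**Monochromatic cost.** Fix $D\ge2$, take $\rho_\pm$ from Claim 1.3.2, and let $\tau=10^{-3}$.

1. Each edge $e$ independently receives a fair sign $\sigma_e$. Independently, it is declared *hidden* with probability $\tau$ and *plain* otherwise.
2. A plain edge has $\theta_e=\sigma_e$.
3. A hidden edge $e$ picks one of its two stars $\{e,e',e''\}$ uniformly. If $e'$ and $e''$ are both plain, put $h_e=-\sigma_{e'}\sigma_{e''}$. Otherwise let $h_e$ be a fresh fair sign. Draw $\theta_e$ from $\rho_{h_e}$.
4. Given $\theta$, all entries are independent signs, with mean $\theta_e$ in column $e$.

**Variance cost.** Here we put $D=2$.

1. Each vertex $v$ receives an independent fair sign $\xi_v$.
2. For each row and each vertex $v$, independently draw three signs $z_1,z_2,z_3$, one for each edge at $v$, with probability $\frac18\left(1+\xi_v(z_1+z_2+z_3)/3\right)$.
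3. The entry of that row in column $uv$ is the sign this edge received at $u$ or at $v$, chosen by a fresh fair coin. Its mean is $\theta_{uv}=(\xi_u+\xi_v)/6$.

For a set $J$ of edges and a column partition $Q$, define

$$f(J)=|J|\;\mathbb E\,\phi\Big(\frac1{|J|}\sum_{e\in J}\theta_e\Big),\qquad f(\emptyset)=0,\qquad F(Q)=\frac1n\sum_{J\in Q}f(J).$$

## 2.2 Reduction Proof

**Theorem 2.2.1.** *Let $k$ be sufficiently large. For the monochromatic cost and $2\le D\le\ln k$, non-adaptive estimation or search with accuracy $c/D$ needs $c\,k^{2-1/D}$ queries. For the variance cost, non-adaptive estimation or search with accuracy $c$ needs $c\,k^{3/2}$ queries.*

**Lemma 2.2.2.** *There are numbers $\alpha,\beta,b$, independent of $G$, with $b=\Theta(1/D)$, such that $f(J)=\alpha+\beta|J|$ if $J$ is a star, and $f(J)\le\alpha+\beta|J|-b$ otherwise.*

*Proof for the monochromatic cost.* Here $2f(J)=\mathbb E|\sum_{e\in J}\theta_e|$. Comparing $\theta_e$ with $\sigma_e$ gives $|2f(J)-g(|J|)|\le2\tau|J|$. By Claim 1.3.3,

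$$2f(J)\le0.84+0.212|J|\qquad\text{if }|J|\ne3.$$

All the $\theta_e$ have the same law. Let $a$ be the expected absolute value of the sum of three independent variables with this law. The same comparison gives $a\ge1.494$.

Now let $|J|=3$. Condition on which edges are hidden and on the stars they pick. Each $e\in J$ is governed by one sign, which is $\sigma_e$ if $e$ is plain and $h_e$ if $e$ is hidden. These three signs are independent and fair unless the product of some nonempty subset of them is constant.

Such a subset contains no fresh sign, and by parity it contains an even number of plain edges. Two hidden edges cannot use the same pair $\{e',e''\}$, because the pair determines its star. Three hidden edges would have to use the three pairs from a set of three pairwise adjacent plain edges. As $G$ is triangle-free, those plain edges would form a star, so the edge completing each pair would be plain rather than hidden.

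Only one case remains: $J$ is a star, exactly one of its edges is hidden, and that edge picks $J$. For a star, this event has probability $3\tau(1-\tau)^2/2$. On this event $h_e=+1$ exactly when the two plain signs cancel. The expected absolute sum is then $1+\frac12\int|x|\,d\rho_+$, which exceeds its value under independence by $\gamma/4$.

Hence $2f(J)=a$ for a triple that is not a star, and $2f(J)=a+2b$ for a star, where $2b=3\tau(1-\tau)^2\gamma/8$. Take $2\alpha=0.84+2b$ and $2\beta=(a-0.84)/3\ge0.218$.

*Proof for the variance cost.* Let $J\neq\emptyset$ contain $A$ pairs of adjacent edges. Then

$$144f(J)=\frac1{|J|}\sum_v\deg_J(v)^2=2+\frac{2A}{|J|}\le6.$$

A star gives the value 4. Three pairwise adjacent edges must form a star, and four cannot exist. Hence sets of sizes $1,2,3,4,5$ that are not stars have $A\le0,1,2,5,8$ respectively. It follows that $144f(J)\le\frac32+\frac34|J|$ for every $J$ that is not a star. Take $144(\alpha,\beta,b)=(\frac74,\frac34,\frac14)$. ∎

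Put $F^*=\alpha/3+\beta$. If exactly $j$ of the $k$ clusters of $Q$ are stars, the lemma gives

$$F(Q)\le F^*-\frac b3\Big(1-\frac jk\Big),\tag{2.1}$$

with equality when $j=k$.

**Lemma 2.2.3.** *Let $P_0$ be the partition into types and let $\Delta=C\sqrt{\ln k/k}$. With probability $1-o(1)$, all $P$ and $Q$ satisfy*

$$S(M;P,Q)\le F(Q)+\Delta\qquad\text{and}\qquad S(M;P_0,Q)\ge F(Q)-\Delta.$$

*Proof.* Fix the placement of the rows and columns. Condition first on the random choices that generate the vectors $\theta$, and let $\Theta$ be the resulting $m\times n$ matrix of means. Since $\phi$ is 1-Lipschitz,

$$|S(M;P,Q)-S(\Theta;P,Q)|\le\frac1{mn}\sum_B\Big|\sum_{(x,y)\in B}(M-\Theta)_{xy}\Big|.$$

Each entry is independent of all but at most four others. The right side therefore has expectation at most $\sum_B\sqrt{5|B|}/mn\le k\sqrt{5/mn}$. It is a function of $O(mn)$ independent choices, each affecting at most three entries. By McDiarmid's inequality and a union bound over the $k^{m+n}$ bi-clusterings, with probability $1-o(1)$ it is at most $\Delta/2$ for all of them.

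By convexity, refining $P$ by the types cannot decrease the score. Rows of one type are identical in $\Theta$, so $S(\Theta;P,Q)\le S(\Theta;P_0,Q)$.

Finally, $S(\Theta;P_0,Q)$ has expectation $F(Q)$. It is a function of $O(kn)$ independent choices, each changing it by $O(1/kn)$. A second application of McDiarmid's inequality, with a union bound over the $k^n$ partitions $Q$, places it within $\Delta/2$ of $F(Q)$. ∎

Fix a set of queries and the types of the rows. Call a triple of columns *exposed* if some type has at least $D$ rows that each contain a query in one of the three columns.

**Lemma 2.2.4.** *Given the types and the placement of the edges, the law of the answers depends on $G$ and on this placement only through the set of exposed triples that are stars.*

*Proof.* We show how to generate the answers from this set.

For the monochromatic cost, the signs $\sigma_e$ and the choice of hidden edges do not involve $G$. Consider a type and an edge $e$ hidden for that type. If column $e$ is queried in fewer than $D$ rows of the type, the law of these answers involves only moments of $\rho_{h_e}$ of order below $D$. They can therefore be generated without $h_e$, independently of the other answers. Otherwise both stars of $e$ are exposed, and we can generate $h_e$ itself.

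For the variance cost, suppose the star at $v$ is not exposed. For each type, $\xi_v$ then affects the answers through at most one triple $(z_1,z_2,z_3)$. Averaged over $\xi_v$, this triple is uniform. So we may use fresh fair signs at all such vertices, and follow the construction at the exposed stars. ∎

*Proof of Theorem 2.2.1.* Take $H$ from Claim 1.3.4, on $k$ vertices if $k$ is even and on $k-3$ vertices otherwise. Replace each vertex $v$ by two vertices $v_0,v_1$. Replace each edge $uv$ by

- $u_0v_1$ and $u_1v_0$ to obtain $G_1$;
- $u_0v_0$ and $u_1v_1$ to obtain $G_0$.

If $k$ is odd, add a disjoint $K_{3,3}$ to both graphs. Both are cubic and triangle-free, with $2k$ vertices.

The graph $G_1$ is bipartite, so its edges split into $k$ stars. The centers of disjoint stars form an independent set, so $G_0$ has at most $12k/13+3\le0.93k$ disjoint stars. By (2.1) and Lemma 2.2.3, with probability $1-o(1)$,

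$$\mathrm{OPT}(M(G_1))\ge F^*-\Delta,\qquad \mathrm{OPT}(M(G_0))\le F^*-b/50+\Delta.\tag{2.2}$$

Here $\Delta=o(b)$, because $D\le\ln k$. We show that accuracy $b/200$ is unattainable with $q\le c\,k^{2-1/D}$ queries. We may fix the coins of the algorithm, and with them the queries.

*Few triples are exposed.* A triple of columns containing $s$ queries is exposed with probability at most

$$\min(1,s^Dk^{1-D})\le s/k^{1-1/D}.$$

The average of $s$ over all triples is $q/k$. Hence the fraction $\zeta$ of exposed triples satisfies $\mathbb E\zeta\le c$. Note that $\zeta$ depends only on the types.

Each edge of $H$ corresponds to a pair of columns. Let $U$ be the set of vertices $v$ of $H$ for which some triple, taking one column from each of the three pairs at $v$, is exposed. There are eight such triples, so $\mathbb E|U|\le8ck$. Every exposed star lies over $U$ or in the added $K_{3,3}$.

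*The graph $H[U]$ is usually a forest.* Fix the types. A cycle of length $j$ contains $\lceil j/4\rceil$ pairwise non-adjacent vertices. Choose one of the eight triples of edges at each of them. These triples are disjoint and use at most $n/3$ edges. When we place them one at a time, each is exposed with conditional probability at most $4\zeta$.

The cycle therefore lies in $U$ with probability at most $(32\zeta)^{\lceil j/4\rceil}$. Moreover, $\zeta\le\sqrt c$ with probability at least $1-\sqrt c$. Summing over cycles using Claim 1.3.4, we find that for small enough $c$, the graph $H[U]$ is a forest with probability at least $0.9$.

*Estimation.* Condition on the types, on the unordered pair of columns of each edge of $H$, and on the placement of the $K_{3,3}$. These data have the same law for $G_0$ and $G_1$, and they determine $U$. The orders within the pairs remain independent and uniform.

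If $H[U]$ is a forest, 2-color it and exchange the names $v_0,v_1$ on one color class. On edges inside $U$, this turns the rule for $G_0$ into the rule for $G_1$. On an edge leaving $U$, the two columns are assigned to the two copies of its endpoint in $U$ uniformly in both cases. So the set of stars over $U$ has the same law for the two graphs.

By Lemma 2.2.4, the two laws of the answers are within total variation distance $0.1$. By (2.2), estimation with accuracy $b/200$ would require distance at least $1/3-o(1)$.

*Search.* Use $G_1$, and condition also on the orders within the pairs of edges that meet $U$. The remaining orders are independent of the answers. At most $8|U|+6$ stars lie over $U$, over its neighbors, or in the $K_{3,3}$. Each output cluster equals one of the other stars with probability at most $1/4$.

The expected number of stars in the output is thus at most $k/4+64ck+6\le0.3k$. With probability at least $1/2$ there are at most $0.6k$. By (2.1) and Lemma 2.2.3, with probability $1/2-o(1)$ the output is worse than the optimum by at least $0.4b/3-2\Delta$. ∎

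## 2.3 Hardness For Adaptive Algorithms

An adaptive algorithm can identify the types of the preceding construction and concentrate its queries on a few of them. We now plant blocks that cannot be detected until many entries of one block have been read. A *matching* is a set of entries in distinct rows and distinct columns.

**Theorem 2.3.1.** *Let $k$ be sufficiently large and let $C\le D\le\ln k$. For the monochromatic cost, adaptive estimation or search with accuracy $c/(D^2\ln D)$ needs $c\,k^{2-2/(D+1)}$ queries.*

**Lemma 2.3.2.** *Let $D\ge C$ and $t=4D$. There is a distribution $\nu$ on $t\times t$ sign matrices $X$ such that:*

1. *its restriction to any set of entries containing no matching of size $D+1$ is uniform;*
2. *the sum $T$ of the entries satisfies $\mathbb E_\nu|T|\ge g(t^2)+c/\ln D$.*

*Proof.* Put $s=t^2$, $\lambda=4(D+2)\ln(s+1)$ and $\omega=\sqrt\lambda/t$. For large $D$ we have $1/t\le\omega\le1/2$. Expand over the sets $W$ of entries:

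$$e^{i\omega T}=\sum_W(\cos\omega)^{s-|W|}(i\sin\omega)^{|W|}\prod_{z\in W}X_z.$$

Fix an order of the entries. The *greedy matching* of $W$ is obtained by scanning $W$ in this order and keeping each entry that shares no row or column with one already kept. Let $R(X)$ be the sum of the terms whose greedy matching has size at most $D$.

Fix a matching $Y$ with $|Y|\le D$. Let $Y'$ be the set of entries that share a row or column with an earlier entry of $Y$. The sets with greedy matching $Y$ are exactly those with $Y\subseteq W\subseteq Y\cup Y'$. Their terms sum to

$$(\cos\omega)^{s-|Y\cup Y'|}\prod_{z\in Y}(iX_z\sin\omega)\prod_{z\in Y'}e^{i\omega X_z}.$$

Since $|Y\cup Y'|\le2tD=s/2$, this has modulus at most $e^{-\lambda/4}$. There are at most $(s+1)^D$ choices of $Y$, so $|R|\le(s+1)^{-2}$ everywhere.

Define $\nu$ by the density

$$1-\tfrac12\,\mathrm{Re}\big(e^{i\omega T}-R\big)$$

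with respect to the uniform distribution. It is nonnegative, and its constant term is 1. Every other monomial in it contains a matching of size $D+1$. This proves part 1.

For part 2, let $\mathbb E$ denote uniform expectation, and put $\Phi(u)=\mathbb E\cos(uT)=\cos^su\ge0$. For integer $T$, the integral of the Fejér kernel gives

$$|T|=\frac1\pi\int_0^\pi\frac{1-\cos uT}{1-\cos u}\,du.$$

Therefore

$$-\mathbb E\big[|T|\cos\omega T\big]=\frac1\pi\int_0^\pi\frac{\frac12\Phi(\omega+u)+\frac12\Phi(\omega-u)-\Phi(\omega)}{1-\cos u}\,du.$$

We bound this integral in three steps.

- The second derivative $\Phi''(u)=s\cos^{s-2}u\,(s\sin^2u-1)$ is nonnegative on $[\omega/2,3\omega/2]$. So the integrand is nonnegative for $u\le\omega/2$.
- For $u>\omega/2$, the only negative term is $-\Phi(\omega)$. Its total contribution has magnitude $O(e^{-\lambda/2}/\omega)$.
- For $\omega\le u\le\omega+1/t$, we have $\Phi(\omega-u)\ge1/2$ and $1-\cos u\le2\omega^2$. This term contributes at least $t/(8\pi\lambda)$.

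Hence

$$\mathbb E_\nu|T|-g(s)\ge\frac{t}{16\pi\lambda}-O\big(e^{-\lambda/2}/\omega\big)-\frac{t}{(s+1)^2}\ge\frac c{\ln D}.\qquad∎$$

*Proof of Theorem 2.3.1.* Let $M_0$ be a uniformly random $tk\times tk$ sign matrix. To form $M_1$, partition the rows and, independently, the columns at random into $k$ groups of size $t$. Draw each block independently from $\nu$.

By Claim 1.3.3 and concavity of the square root, every fixed bi-clustering has expected score on $M_0$ at most

$$\frac{\sqrt{2(t^2+1)/\pi}}{2t^2}\le\frac{g(t^2)+1/t}{2t^2}.$$

McDiarmid's inequality and a union bound over the $k^{2tk}$ bi-clusterings show that, with probability $1-o(1)$, $\mathrm{OPT}(M_0)$ exceeds this by at most $O(\sqrt{\ln k/k})$. Up to the same error, the planted bi-clustering of $M_1$ has score at least $(g(t^2)+c/\ln D)/2t^2$. The optima therefore differ by $\Omega(1/(D^2\ln D))$.

Fix a deterministic algorithm making $q\le k^{2-2/(D+1)}/10$ queries. A transcript consists of a set $W$ of entries and their values. It occurs exactly when the matrix has these values on $W$, so under $M_0$ it has probability $2^{-|W|}$.

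A given matching of size $D+1$ lies inside one planted block with probability at most $k^{-2D}$. Hence, with probability at least $1-q^{D+1}k^{-2D}\ge0.9$ over the planted partitions, no block contains such a matching from $W$. In that case $M_1$ is uniform on $W$, by Lemma 2.3.2.

Every transcript is thus at least $0.9$ times as likely under $M_1$ as under $M_0$. The total variation distance is at most $0.1$, which rules out estimation.

Finally, the score of a given bi-clustering can be estimated within $\epsilon$, with probability $0.99$, from $O(\epsilon^{-4})$ queries. One samples $O(\epsilon^{-2})$ blocks according to their weights and $O(\epsilon^{-2})$ entries in each. For $\epsilon=c/(D^2\ln D)$ this number is polylogarithmic in $k$. A search algorithm would therefore also distinguish $M_0$ from $M_1$. ∎

To obtain the monochromatic lower bounds of Theorem 1.2.2, take the largest $D\le\ln k$ for which the accuracy in Theorem 2.2.1 or 2.3.1 is at least $\epsilon$. If this $D$ equals $\lfloor\ln k\rfloor$, the resulting bound is already $\Omega(k^2)$.

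# Chapter 3. Approximation Algorithm

## 3.1 A Sample-Based Algorithm For Bi-clustering

**Theorem 3.1.1.** *Let $\phi:[-1,1]\to[0,1]$ be convex and 1-Lipschitz, and let $k\ge2$, $D\ge1$ and $0<\delta\le1/2$. There is a non-adaptive algorithm that makes*

$$(D/\delta)^{O(1)}\,k^{2-1/D}\ln^2k$$

*queries and, with probability at least $2/3$, returns both of the following:*

1. *a number within $E_D(\phi)+O(\delta)$ of $\mathrm{OPT}(M)$;*
2. *two rules defining a bi-clustering of score at least $\mathrm{OPT}(M)-2E_D(\phi)-O(\delta)$.*

*The rules place any row or column by reading $O(\delta^{-2}\ln k)$ of its entries, at positions fixed in advance.*

---

**Algorithm 1** Sample-based bi-clustering

1. Choose $r$ *reference rows* and $r$ *reference columns* independently and uniformly.
2. Choose $N$ further rows and $N$ further columns in the same way. They form an $N\times N$ matrix $M'$, the *core*.
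3. Query each core row at the reference columns, and each core column at the reference rows.
4. Query a $\mathrm{Poisson}(q)$ number of independent uniform entries of $M'$.
5. For each pair of a row rule and a column rule, compute the estimate $\widehat S$ of Lemma 3.1.4 for the induced bi-clustering of $M'$.
6. Return the largest estimate and a pair of rules attaining it.

If $\eta>e^{-D}$, replace steps 4 and 5 by reading all of $M'$ and computing the scores exactly.

---

### 3.1.1 Further Notation

Let $\Lambda$ consist of supporting lines of $\phi$, with slopes in $[-1,1]$, at $\lceil2/\delta\rceil+1$ equally spaced points of $[-1,1]$. We count these lines with multiplicity. They take values in $[-2,1]$ on this interval, and

$$\phi(\mu)-2\delta\le\max_{L\in\Lambda}L(\mu)\le\phi(\mu).$$

Let $x_1,\dots,x_r$ be the reference rows. A *column rule* is a table $(L_{sj})\in\Lambda^{r\times k}$. It places column $y$ in the first cluster $j$ maximizing $\sum_sL_{sj}(M_{x_sy})$. Row rules are defined in the same way from the reference columns.

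The parameters are

$$r=\lceil C\delta^{-2}\ln(2k)\rceil,\qquad K=2kr\ln|\Lambda|,\qquad N=\lceil CK/\delta^2\rceil,$$

$$w_0=\frac\delta{k^2},\qquad \eta=\frac{C\,9^DK}{\delta k^2},\qquad q=\frac{eD\,\eta^{1/D}}{w_0}.\tag{3.1}$$

There are $e^K$ pairs of rules.

### 3.1.2 Algorithm Overview

The algorithm rests on three observations.

1. A near-optimal bi-clustering can be described by a pair of rules. For fixed $\delta$ this takes $O(k\log k)$ bits, far fewer than a label matrix.
2. Any $D$ random entries of a block give an unbiased estimate of any polynomial of degree $D$ in its mean.
3. With about $k^{2-1/D}$ queries, a fraction of about $1/k$ of the blocks receive $D$ entries. Slightly more queries give enough such blocks to evaluate all pairs of rules at once.

The first observation adapts the sampling step of [9, 18].

### 3.1.3 Algorithm Analysis

**Lemma 3.1.2.** *With probability at least $0.98$, some pair of rules has score at least $\mathrm{OPT}(M)-4\delta$ on $M$.*

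*Proof.* Let $(P^*,Q^*)$ be optimal. For each of its blocks $(i,j)$, choose $L^*_{ij}\in\Lambda$ within $2\delta$ of $\phi$ at the block mean, choosing arbitrarily for empty blocks. Define

$$V(P,Q)=\mathbb E_{x,y}\,L^*_{P(x)Q(y)}(M_{xy}).$$

The lines are affine and lie below $\phi$, so $V(P,Q)\le S(M;P,Q)$ for all $P,Q$. Also $V(P^*,Q^*)\ge\mathrm{OPT}(M)-2\delta$.

Let $Q$ be given by the column rule $L_{sj}=L^*_{P^*(x_s)j}$. For each column, this rule picks the largest of $k$ empirical averages of $r$ independent bounded variables. By Hoeffding's inequality, its expected loss against the best choice for that column is $O(\sqrt{\ln(2k)/r})\le\delta/100$. The loss is nonnegative, so Markov's inequality gives $V(P^*,Q)\ge V(P^*,Q^*)-\delta$ with probability at least $0.99$.

Now fix $Q$. The reference columns are independent of it. The same argument gives, with probability at least $0.99$, a row rule whose partition $P$ satisfies $V(P,Q)\ge V(P^*,Q)-\delta$. ∎

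**Lemma 3.1.3.** *With probability at least $0.99$, the scores of every pair of rules on $M$ and on $M'$ differ by at most $\delta$.*

*Proof.* Fix the reference rows and columns and a pair of rules. Put $z_B=w_B\mu_B$, and let $w'_B,z'_B$ be the corresponding quantities in the core. On the cone $|z|\le w$, the function $w\phi(z/w)$ is 1-Lipschitz in $z$ and 2-Lipschitz in $w$. The two scores therefore differ by at most

$$Y=\sum_B\big(|z'_B-z_B|+2|w'_B-w_B|\big).$$

Suppose $B$ contains a fraction $u$ of the rows and a fraction $v$ of the columns. Then $w'_B$ and $z'_B$ are unbiased, and each has variance at most $(uv^2+u^2v)/N+uv/N^2$. Summing the square roots gives

$$\mathbb EY\le6\sqrt{k/N}+3k/N\le\delta/2.$$

Changing one row or column of the core changes $Y$ by at most $6/N$. McDiarmid's inequality gives $\Pr[Y>\delta]\le e^{-\delta^2N/144}\le e^{-K}/100$. A union bound completes the proof. ∎

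**Lemma 3.1.4.** *Let $X$ be any sign matrix, and fix a known family of at most $e^K$ of its $k\times k$ bi-clusterings, where $K\ge1$. Define $w_0,\eta,q$ by (3.1), and suppose $\eta\le e^{-D}$. From $\mathrm{Poisson}(q)$ uniform entries of $X$ one can compute estimates $\widehat S$ such that, with probability at least $0.99$, every member of the family satisfies*

$$|\widehat S(P,Q)-S(X;P,Q)|\le E_D(\phi)+3\delta.$$

*Proof.* Let $p(\mu)=\sum_{d=0}^Dp_d\mu^d$ be a best approximation to $\phi$. Since $|p|\le2$ on $[-1,1]$, its Chebyshev coefficients have magnitude at most 4. The absolute values of the coefficients of the $d$th Chebyshev polynomial sum to at most $3^d$. Hence

$$\sum_d|p_d|\le\Gamma:=6\cdot3^D.$$

Fix $(P,Q)$. Discard the blocks of weight below $w_0$, whose total weight is at most $\delta$. For each remaining block $B$, create $\lfloor w_B/w_0\rfloor$ *bins* that share its weight equally. Send each sampled entry of $B$ to one of these bins uniformly at random.

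A bin $j$ has weight $w_j\in[w_0,2w_0)$. It receives $\mathrm{Poisson}(qw_j)$ independent uniform entries of its block, independently of all other bins. Let $\pi_j$ be the probability that it receives at least $D$ entries. This probability is known to the algorithm. Since $qw_0=eD\eta^{1/D}\le D$,

$$\pi_j\ge e^{-qw_0}\frac{(qw_0)^D}{D!}\ge\Big(\frac{qw_0}{eD}\Big)^D=\eta.$$

If the bin receives at least $D$ entries, let $a_1,\dots,a_D$ be the first $D$ values and put

$$Y_j=\frac{w_j}{\pi_j}\sum_{d=0}^Dp_d\,a_1a_2\cdots a_d.$$

Otherwise put $Y_j=0$. Define $\widehat S(P,Q)=\sum_jY_j$.

For a bin of block $B$ we have $\mathbb EY_j=w_j\,p(\mu_B)$. So $\mathbb E\widehat S$ is within $E_D(\phi)+2\delta$ of the score. Furthermore,

$$|Y_j|\le\frac{2w_0\Gamma}\eta,\qquad \sum_j\mathbb EY_j^2\le\frac{2w_0\Gamma^2}\eta=\frac{72\,\delta^2}{CK}.$$

Bernstein's inequality gives

$$\Pr\big[|\widehat S-\mathbb E\widehat S|>\delta\big]\le2e^{-CK/288}\le e^{-K}/100.$$

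A union bound over the family completes the proof. ∎

*Proof of Theorem 3.1.1.* After step 3, the algorithm knows the bi-clustering of the core induced by every pair of rules. By Lemmas 3.1.3 and 3.1.4, all the estimates are within $E_D(\phi)+4\delta$ of the true scores on $M$. Together with Lemma 3.1.2, this gives both guarantees with probability at least $0.96$. No query position depends on an answer.

It remains to count the queries. We have $K=\delta^{-O(1)}k\ln k$, so step 3 makes $2Nr=\delta^{-O(1)}k\ln^2k$ queries. Step 4 makes

$$q\le(D/\delta)^{O(1)}k^{2-1/D}\ln k$$

queries in expectation. Aborting when their number exceeds $100q$ adds at most $0.01$ to the failure probability.

If instead $\eta>e^{-D}$, then $k/\ln k\le(9e)^D\delta^{-O(1)}$, which implies $k^{1/D}\le\delta^{-O(1)}$. In this case the $N^2=\delta^{-O(1)}k^2\ln^2k$ entries of the core are within the stated bound. ∎

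For the upper bounds of Theorem 1.2.2, take $\delta=c\epsilon$.

- For the monochromatic cost, take $D=\lceil C/\epsilon\rceil$ and apply Claim 1.3.2. The logarithms are absorbed because $\ln^2k=O(D^2k^{1/(2D)})$.
- For the variance cost, take $D=2$, for which $E_2(\phi)=0$.

Applying the rules to all rows and columns takes $(m+n)r$ further queries. This completes the proof of Theorem 1.2.2.

# Chapter 4. Additional Research Directions

## 4.1 Uniformly Random Samples

Algorithm 1 chooses where to look. When the matrix is not too large, uniformly random entries are enough, and they evaluate all bi-clusterings at once.

**Corollary 4.1.1.** *Fix $0<a\le1$ and $0<\epsilon\le1/2$. Let $k$ be sufficiently large in terms of $a$ and $\epsilon$, and let $m+n\le k^{2-a}$. Then $k^{2-ca\epsilon}$ uniformly random entries suffice to estimate, with probability at least $2/3$, the monochromatic costs of all $k\times k$ bi-clusterings simultaneously within $\epsilon$.*

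*Proof.* Apply Lemma 3.1.4 to $M$, with $K=k^{2-a}\ln k$, $D=\lceil C/\epsilon\rceil$ and $\delta=\epsilon/6$. For large $k$ we have $\eta\le e^{-D}$ and $100q\le k^{2-a/(2D)}$. ∎

In this range one can therefore optimize under arbitrary constraints on the partitions. Examples are prescribed cluster sizes, and the symmetric problem of [18], in which rows and columns share one partition.

# Chapter 5. Conclusions

## 5.1 Conclusions and Directions for Further Research

A near-optimal monochromatic bi-clustering can be found without learning its label matrix. For non-adaptive estimation, the resulting saving is a factor $k^{\Theta(\epsilon)}$, and this is optimal up to the constant in the exponent. Both bounds come from the degree needed to approximate the absolute value. For the quadratic cost of Hartigan, the same method gives the exponent $3/2$.

Three questions remain open.

1. What is the exponent for adaptive algorithms? For the monochromatic cost, Theorem 1.2.2 leaves a gap between $\epsilon$ and roughly $\sqrt\epsilon$. For the variance cost, we do not know whether adaptivity can beat $k^{3/2}$.
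2. Is Theorem 3.1.1 tight for non-adaptive algorithms for every convex Lipschitz score, up to a constant factor in the accuracy? We have proved this only for the two costs studied here.
3. For fixed $\epsilon$, Algorithm 1 examines $\exp(O(k\log k))$ pairs of rules. Can a substantially faster algorithm attain the same number of queries?
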